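\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\VC}{\operatorname{VCDim}}
\newcommand{\Pdim}{\operatorname{Pdim}}

\begin{document}

\begin{frontmatter}

\title{A Counting-based Proof of the Local Sampling Theorem for Physics-informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the local sampling theorem of Luo, Yang, Yuan, Xu and Hao, which specifies how many residual points suffice for a Physics-Informed Neural Network (PINN) in subdomains of different regularity. The original argument quotes a generalization bound that rests on empirical process theory and holds up to a logarithmic factor. We replace it by one identity. Comparing the second derivatives of the networks with random thresholds leaves finitely many patterns, and a certain sum of products over these patterns has the same expectation as their number. Taking a logarithm proves the theorem, with an explicit constant and no logarithmic loss. No Rademacher complexity, covering number, chaining or concentration inequality is used. The proof also lowers the factor $\varepsilon^{-4}$ in the sample sizes to order $\varepsilon^{-2}\log(1/\varepsilon)$. Two examples show that the boundedness left implicit in the original statement, and the dependence of the constant on the networks, cannot be dropped.
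\end{abstract}

\end{frontmatter}

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{raissi} solve a partial differential equation (PDE) by minimizing its residual at finitely many points. Their accuracy depends on where these points lie, and adaptive methods concentrate them where the residual is large \cite{deepxde,wu}.

Luo, Yang, Yuan, Xu and Hao \cite{luo} proposed one such method, RSmote, and supported it with a sampling theorem. Suppose that the solution has regularity $s_i$ on a subdomain $\Omega_i\subset\mathbb{R}^d$ and that the networks approximate it at the optimal rate. Their Theorem~1 states that a constant multiple of $\varepsilon^{-d/(s_i-2)-4}$ points in $\Omega_i$ brings the generalization error down to $\varepsilon^2$. The rougher subdomain therefore receives the larger budget.

However, the difficulty of this theorem lies in a quoted estimate \cite[Proposition~2]{luo}, which bounds the generalization error by the square root of the VC-dimension over the sample size. That estimate depends on several results about empirical processes. It also carries a logarithmic factor that does not appear in the theorem.

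We prove the theorem directly, starting from two observations. First, the expected training loss is already at most $\varepsilon^2$, so it is enough to compare the true loss with $3/2$ times the training loss. Second, this comparison follows from a bound on a product that is affine in each loss value. In such a product every loss value can be replaced, without error, by an unbiased estimate made of finitely many bits. It then remains to count the bit patterns.

This paper contributes the following:
\begin{itemize}
\item \textbf{Elementary Proof}: The whole argument is a counting induction (Proposition~\ref{p.count}), a symmetry identity (Proposition~\ref{p.product}) and Jensen's inequality (Theorem~\ref{t.main}).
\item \textbf{Sharper Sample Sizes}: The sizes stated in \cite{luo} are obtained without a hidden logarithm, as a consequence of a smaller sufficient size.
\item \textbf{Explicit Constant}: The constant is expressed through a bound on the second derivatives and the ratio of the pseudo-dimension to the VC-dimension. Both enter \cite{luo} through the quoted estimate. Section~\ref{s.examples} shows that neither can be omitted.
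\end{itemize}

\section{Preliminaries}

\subsection{Generalization analysis for PINNs}

Existing analyses mostly follow one of two routes. The first bounds the generalization error by a Rademacher complexity, this complexity by covering numbers, and the covering numbers by a pseudo-dimension, as in Yang et al.\ \cite{yang1}. The estimate in \cite{luo} is drawn from the companion work on second derivatives \cite{yang2}. The second route exploits the smallness of the loss. Yang and He \cite{yanghe} combine covering numbers with a deviation inequality from \cite{gyorfi}, Lu et al.\ \cite{lu} use local Rademacher complexities, and Liang et al.\ \cite{liang} and Duan et al.\ \cite{duan} use offset Rademacher complexities. Our first observation and the faster rate belong to this second route, and the existence of faster rates is noted in \cite{luo}.

The closest elementary argument is due to Portier \cite{portier}, who also avoids covering numbers by writing a function as an average over thresholds. He obtains a tail bound from a convexity lemma, two symmetrizations and the sub-Gaussian maximal inequality. To apply it here, one would still have to integrate the tail and to control the subgraphs of the squared residuals, whereas the hypotheses concern individual second derivatives. The proof below needs none of these additional steps, and a single exchange of points replaces the tail bound.

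Our other ingredients also have precedents. Exchanging points with a second sample goes back to Vapnik and Chervonenkis \cite{vc}. The linear weights $1+y$, together with $\log(1+y)\ge y-y^2$, are used in online prediction \cite{prod}, and Wang and Mao \cite{wangmao} apply this device to loss differences between paired samples. Multiplying two independent unbiased quantizations is familiar from low-precision training \cite{zipml}. Our contribution is to combine these ideas so that the intermediate estimates disappear.

\subsection{VC-dimension and pseudo-dimension}

\begin{definition}[\cite{vc,anthony}]
A family of $\{0,1\}$-valued functions \emph{shatters} a finite set if it realizes every binary pattern on that set. For a class $\mathcal{G}$ of real functions, $\VC(\mathcal{G})$ is the largest size of a set shattered by the maps $\x\mapsto 1[g(\x)>0]$, $g\in\mathcal{G}$. The pseudo-dimension $\Pdim(\mathcal{G})$ is the largest size of a set shattered by the maps $(\x,t)\mapsto 1[g(\x)>t]$.
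\end{definition}

We need the following form of the Sauer--Shelah lemma \cite{sauer,shelah}, and include the usual induction.

\begin{proposition}\label{p.count}
If $\mathcal{S}\subset\{0,1\}^m$ shatters no set of more than $P$ coordinates, then $|\mathcal{S}|\le\tau^{-P}(1+\tau)^m$ for every $0<\tau\le1$.
\end{proposition}

\begin{proof}
If $m=0$ or $P=0$, then $|\mathcal{S}|\le1$. Otherwise, let $\mathcal{S}'$ and $\mathcal{S}''$ consist of the vectors in $\{0,1\}^{m-1}$ with at least one extension and with two extensions in $\mathcal{S}$, respectively. The family $\mathcal{S}'$ shatters at most $P$ coordinates. The family $\mathcal{S}''$ shatters at most $P-1$, since adding the last coordinate to a set it shatters gives a set shattered by $\mathcal{S}$. By induction on $m$,
\[
|\mathcal{S}|=|\mathcal{S}'|+|\mathcal{S}''|\le(\tau^{-P}+\tau^{1-P})(1+\tau)^{m-1}=\tau^{-P}(1+\tau)^m.\qedhere
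\]
\end{proof}

\section{Theoretical analysis}

\subsection{Error in solving PDEs}

As in \cite{luo}, let $u_*$ solve $-\Delta u=f$ in $\Omega\subset[0,1]^d$ with zero boundary values, and split $\Omega$ into disjoint subdomains $\Omega_1$ and $\Omega_2$. Let $\F_i$ be any set of fully connected $\tanh$ networks $\phi(\cdot;\Theta)$ of a given width and depth, regarded as functions on $\Omega_i$. For independent uniform points $\x_1,\dots,\x_{M_i}\in\Omega_i$, define
\begin{align*}
\R_{D,i}(\Theta)&=\int_{\Omega_i}|f(\x)+\Delta\phi(\x;\Theta)|^2\,d\x,\\
\R_{S,i}(\Theta)&=\frac{|\Omega_i|}{M_i}\sum_{k=1}^{M_i}|f(\x_k)+\Delta\phi(\x_k;\Theta)|^2.
\end{align*}
Let $\Theta_{D,i}$ and $\Theta_{S,i}$ be minimizers of these losses over $\F_i$, the latter depending measurably on the sample. The generalization error is $\E\R_{D,i}(\Theta_{S,i})-\E\R_{S,i}(\Theta_{S,i})$. By minimality,
\begin{equation}\label{e.train}
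\E\R_{S,i}(\Theta_{S,i})\le\E\R_{S,i}(\Theta_{D,i})=\R_{D,i}(\Theta_{D,i}).
\end{equation}

In \cite{luo} the subdomains have equal volume, so $|\Omega_i|\le1/2$, and the weight $|\Omega_i|$ in $\R_{S,i}$ is written as $1/2$. That weight gives the same minimizers and no larger a generalization error, so our result covers it as well.

\subsection{Hypothesis spaces}

Let $\F_{i,2}=\{\partial_j\partial_l\phi:\phi\in\F_i,\ 1\le j,l\le d\}$ and $V_i=\VC(\F_{i,2})$. The hypothesis of the sampling theorem is the following.

\begin{assumption}[{\cite[Assumption~1]{luo}}]\label{a.main}
The solution satisfies $u_*|_{\Omega_i}\in W^{s_i,\infty}(\Omega_i)$, where $2<s_1<s_2$. Given $\varepsilon>0$, the sets $\F_1,\F_2$ and a constant $C_*>0$ are chosen so that
\[
\R_{D,i}(\Theta_{D,i})\le\varepsilon^2,\qquad V_i=C_*\varepsilon^{-\frac{d}{s_i-2}},\qquad i=1,2.
\]
\end{assumption}

The theorem also contains a constant $c$, which \cite[Proposition~2]{luo} attaches to the sets $\F_1,\F_2$ without giving its value. We express it through two quantities. The first is a number $B>0$ such that
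\begin{equation}\label{e.bound}
|f|\le B\quad\text{and}\quad|\partial_j^2\phi|\le B\quad\text{on }\Omega_i,\qquad \phi\in\F_i,\ 1\le j\le d,\ i=1,2.
\end{equation}
The function $f$ is bounded by Assumption~\ref{a.main}. A bound on the networks is a standard part of the hypothesis space in estimates of this type \cite{yanghe,tepakbong}. It is not written out in \cite{luo}, but the theorem is false without it (Section~\ref{ss.unbounded}). We impose no bound on the weights.

The second quantity is
\[
\kappa=\max\Big\{1,\frac{P_1}{V_1},\frac{P_2}{V_2}\Big\},\qquad\text{where}\quad P_i=\max_{1\le j\le d}\Pdim\{\partial_j^2\phi:\phi\in\F_i\}.
\]
In \cite{luo} the two dimensions are taken to be of the same order, which makes $\kappa$ bounded. We allow any value of $\kappa$.\footnote{It is always finite, since a family of sets defined by one formula in real arithmetic, inequalities and $\exp$ has finite VC-dimension \cite{ms}. This fact plays no other role.} Set
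\begin{equation}\label{e.const}
A=25\,d(d+1)^2B^2,\qquad c=4A^2\kappa .
\end{equation}

\subsection{Random thresholds}

Fix $i$, write $M=M_i$, $P=P_i$ and $K=(d+1)B$, and normalize the pointwise loss as
\[
\ell_\phi(\x)=K^{-2}|f(\x)+\Delta\phi(\x)|^2\in[0,1].
\]
Let $\x_1',\dots,\x_M'$ be an independent copy of the sample. For a fixed network, the product in the next proposition has mean one. The proposition bounds how much the mean can grow when the network is chosen after seeing the sample.

\begin{proposition}\label{p.product}
If $\hat\phi\in\F_i$ depends measurably on the sample, then for every $0<\tau\le1$,
\[
\E\prod_{k=1}^M\Big(1+\frac{\ell_{\hat\phi}(\x_k')-\ell_{\hat\phi}(\x_k)}{5}\Big)\le\big(\tau^{-P}e^{4M\tau}\big)^d .
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: Replace values by bits.} If $|y|\le B$ and $t$ is uniform on $[-B,B]$, then $B(2\cdot1[y>t]-1)$ has mean $y$. Hence
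\[
q_\phi(\x,t)=\frac1K\Big(f(\x)+B\sum_{j=1}^d\big(2\cdot1[\partial_j^2\phi(\x)>t]-1\big)\Big)\in[-1,1]
\]
has mean $(f(\x)+\Delta\phi(\x))/K$. For a triple $\omega=(\x,t,\tilde t)$, put $L_\phi(\omega)=q_\phi(\x,t)\,q_\phi(\x,\tilde t)$. Its mean over two independent thresholds is $\ell_\phi(\x)$.

Attach two fresh independent thresholds to each $\x_k$ and each $\x_k'$, and call the resulting triples $\omega_k$ and $\omega_k'$. Define
\[
Z(\phi)=\big(L_\phi(\omega_k')-L_\phi(\omega_k)\big)_{k=1}^M\in[-2,2]^M,\qquad\mathcal{Z}=\{Z(\phi):\phi\in\F_i\}.
\]
Given the points, $\hat\phi$ is fixed and the coordinates of $Z(\hat\phi)$ are independent. The expectation to be bounded therefore equals $\E\prod_k(1+Z_k(\hat\phi)/5)$.

\textbf{Step 2: Count the patterns.} Fix the triples. They contain $4M$ pairs $(\x,t)$ of a point and one of its thresholds. For each $j$, the bits $1[\partial_j^2\phi(\x)>t]$ at these pairs form at most $\tau^{-P}(1+\tau)^{4M}$ patterns, by Proposition~\ref{p.count}. The $d$ patterns of $\phi$ determine $Z(\phi)$, so $|\mathcal{Z}|\le(\tau^{-P}e^{4M\tau})^d$.

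\textbf{Step 3: Sum over the patterns.} All factors $1+z_k/5$ are positive, and so\footnote{For measurability, form $\mathcal{Z}$ from a countable dense subset of the parameters of $\F_i$. Almost surely no threshold equals a corresponding second derivative of $\hat\phi$. By continuity in the parameters, $Z(\hat\phi)$ then still belongs to $\mathcal{Z}$.}
\begin{equation}\label{e.identity}
\E\prod_{k=1}^M\Big(1+\frac{Z_k(\hat\phi)}5\Big)\le\E\sum_{z\in\mathcal{Z}}\prod_{k=1}^M\Big(1+\frac{z_k}5\Big)=\E|\mathcal{Z}|.
\end{equation}
To see the equality, expand the product. The constant term contributes $|\mathcal{Z}|$. Every other term is a multiple of $\sum_{z\in\mathcal{Z}}\prod_{k\in I}z_k$ with $I\neq\emptyset$. Exchanging $\omega_k$ and $\omega_k'$ for one $k\in I$ preserves the joint distribution of the triples. It negates the $k$th coordinate of every vector in $\mathcal{Z}$, and hence negates this term. The term thus has mean zero, and Step~2 completes the proof.
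\end{proof}

\subsection{Sampling}

We can now prove \cite[Theorem~1]{luo}.

\begin{theorem}\label{t.main}
Let $\varepsilon>0$, and let $\F_1,\F_2$ be sets of fully connected networks that are bounded as in \eqref{e.bound} and satisfy Assumption~\ref{a.main}. With $c$ as in \eqref{e.const}, put
\[
\bar M=cC_*\varepsilon^{-\frac{d}{s_2-2}-4},\qquad\eta=\varepsilon^{\frac{d(s_1-s_2)}{(s_1-2)(s_2-2)}},
\]
so that $\eta>1$ exactly when $\varepsilon<1$. Then
\begin{align*}
\E\R_{D,1}(\Theta_{S,1})-\E\R_{S,1}(\Theta_{S,1})&\le\varepsilon^2\quad\text{if }M_1\ge\eta\bar M,\\
\E\R_{D,2}(\Theta_{S,2})-\E\R_{S,2}(\Theta_{S,2})&\le\varepsilon^2\quad\text{if }M_2\ge\bar M.
\end{align*}
More precisely, writing $\log_+=\max\{\log,0\}$, the bound on $\Omega_i$ holds as soon as
\begin{equation}\label{e.fast}
M_i\ge AP_i\,\varepsilon^{-2}\log_+(4A/\varepsilon^2).
\end{equation}
\end{theorem}

\begin{proof}
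Let $\hat\phi=\phi(\cdot;\Theta_{S,i})$, $a_k=\ell_{\hat\phi}(\x_k')$ and $b_k=\ell_{\hat\phi}(\x_k)$. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $(a_k-b_k)^2\le a_k+b_k$ because $a_k,b_k\in[0,1]$. Hence
\[
\log\Big(1+\frac{a_k-b_k}5\Big)\ge\frac{a_k-b_k}5-\frac{a_k+b_k}{25}=\frac4{25}\Big(a_k-\frac32b_k\Big).
\]
Sum over $k$ and take expectations. Jensen's inequality and Proposition~\ref{p.product} give
\[
\frac4{25}\,\E\sum_{k=1}^M\Big(a_k-\frac32b_k\Big)\le d\Big(4M\tau+P\log\frac1\tau\Big).
\]
Multiply by $25K^2|\Omega_i|/(4M)$. Since $\x_k'$ is independent of $\hat\phi$ and $|\Omega_i|\le1$,
\[
\E\R_{D,i}(\Theta_{S,i})-\frac32\,\E\R_{S,i}(\Theta_{S,i})\le A\tau+\frac{AP}{4M}\log\frac1\tau .
\]
Choose $\tau=\min\{1,\varepsilon^2/(4A)\}$. Under \eqref{e.fast}, each term on the right is at most $\varepsilon^2/4$. By \eqref{e.train}, $\frac12\E\R_{S,i}(\Theta_{S,i})\le\varepsilon^2/2$. Adding the two inequalities bounds the generalization error by $\varepsilon^2$.

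Finally, $\log_+y\le y$, so the right side of \eqref{e.fast} is at most
\[
4A^2P_i\,\varepsilon^{-4}\le cV_i\,\varepsilon^{-4}=cC_*\varepsilon^{-\frac d{s_i-2}-4}.
\]
This equals $\bar M$ for $i=2$ and $\eta\bar M$ for $i=1$.
\end{proof}

The networks grow as $\varepsilon$ decreases, so it matters how $c$ behaves. Keep $B$ fixed. Under the premise of \cite{luo} that the two dimensions have the same order, one value of $c$ serves all widths, depths and accuracies. We do not prove that premise for $\tanh$ architectures, and much less is enough. By \eqref{e.fast}, the theorem holds with every $c\ge A\kappa\varepsilon^2\log_+(4A/\varepsilon^2)$. Thus, if $\kappa=\mathcal{O}(\varepsilon^{-a})$ for some $a<2$, then \emph{any} prescribed positive constant is admissible for all small $\varepsilon$.

One can also bound $P_i$ by a VC-dimension outright. Suppose that pairs $(\x_k,t_k)$ are shattered, and choose $\phi_I$ with $\partial_j^2\phi_I(\x_k)>t_k$ exactly for $k\in I$. Then $\partial_j^2(\phi_I-\phi_{I^c})(\x_k)>0$ exactly for $k\in I$. Hence $P_i$ is at most the VC-dimension of the second derivatives of networks with the same depth and twice the width.

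\section{Examples}\label{s.examples}

\subsection{Setup}

This section is not needed for the proof. It shows that $B$ and $\kappa$ are required by the statement itself.

Take $d=1$, $\Omega_2=(0,1/2)$, $f\equiv-1$ and $\varepsilon^2=1/2$. In both examples, $\F_2$ consists of the zero network together with networks satisfying $\phi''>0$ on $\Omega_2$ and $\R_{D,2}\ge2$. Both losses of the zero network equal $1/2$. Thus the approximation error is $\varepsilon^2$, $V_2=1$, and $\bar M=cV_2\varepsilon^{-4}=4c$.

Suppose that for every sample some member of $\F_2$ has $0<\phi''<2$ at all sample points. Its discrete loss is below $1/2$, so the minimizer is never the zero network. The generalization error is then at least $3/2>\varepsilon^2$.

\subsection{Unbounded networks}\label{ss.unbounded}

Let $\phi_n(x)=-\tanh(nx)$. The functions $\phi_n''(x)=2n^2\tanh(nx)\operatorname{sech}^2(nx)$ are positive on $\Omega_2$ and tend to zero pointwise, while their squared $L^2$ norms grow like $n^3$. Let $\F_2=\{0\}\cup\{\phi_n:n\ge n_0\}$, where the integer $n_0$ is so large that $\R_{D,2}\ge2$ for all these $\phi_n$.

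For every sample, the discrete loss of $\phi_n$ tends to $1/2$ from below, so the minimum is attained at some $\phi_n$. The conclusion of the theorem fails for every $M_2$. Hence \eqref{e.bound} cannot be dropped, even for a single neuron.

\subsection{Networks of large pseudo-dimension}

Fix any $M$ and divide $[0,1/2]$ into $2M$ equal closed cells. For each union $J$ of $M$ cells, choose a continuous $g_J:[0,1/2]\to[1,4]$ with $g_J=1$ on $J$ and $\int(g_J-1)^2>2$. This is possible because the complement of $J$ has length $1/4$.

For a continuous nonpolynomial $\sigma$, the functions $\sigma(wx+b)$ span a dense subspace of $C[0,1/2]$ \cite{leshno}. Taking $\sigma=\tanh''$, we find a $\tanh$ network $\phi_J$ with one hidden layer such that $\|\phi_J''-g_J\|_\infty<1$ and $\R_{D,2}\ge2$. Let $\F_2$ consist of zero and these finitely many networks. On $\Omega_2$ it satisfies \eqref{e.bound} with $B=5$.

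Every sample of size $M$ lies in some $J$, where $0<\phi_J''<2$, so the conclusion fails at $M_2=M$. Since $M$ is arbitrary, no constant depending only on $d$, $B$ and $V_2$ works for all sets of networks.

\section{Conclusions}

We proved the local sampling theorem of \cite{luo} from the identity \eqref{e.identity}, a count of binary patterns and Jensen's inequality. Random thresholds handle both the sum in the Laplacian and the square in the loss exactly, so no approximation of the function class is needed. The resulting sample sizes have explicit constants and retain the ratio $\eta$ between the rough and smooth subdomains.

Like the original theorem, this result concerns independent samples in fixed subdomains. Extending it to the dependent points that RSmote generates during training is a natural direction for future work.

\end{document}
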